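\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Mat}{\R^{N\times n}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\Err}{\mathcal E}
\newcommand{\Ann}{\mathcal A}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title{Quasiconvex Bulk and Surface Energies\\
with unrelated growth exponents in the two phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove partial regularity for minimizers of vectorial free interface problems
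whose two phases have strongly quasiconvex energy densities with $p$-growth and
$q$-growth. The exponents $p,q\in(1,\infty)$ are arbitrary, and the densities
need not be close to each other. There is an open set of full measure which
does not meet the interface and on which the deformation is $C^{1,\gamma}$ for
every $\gamma<1$. If the quasiconvexity is uniform and the second derivatives
have natural growth, the complement of this set has Hausdorff dimension less
than $n$. The surface tension is only assumed to be Borel and to lie between
two positive constants.
\end{abstract}

\section{Introduction and statements}

Suppose that two materials fill a bounded open set $\Om\subset\R^n$, $n\ge2$,
and that one of them occupies a set $E$ of locally finite perimeter. The energy
stored in an open set $O\subset\Om$ by a deformation $u:\Om\to\R^N$ is
\begin{equation}\label{I}
\mathcal I(u,E;O):=\int_O\big(F(Du)+\one_EG(Du)\big)\,dx
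+\int_{O\cap\partial^*E}\Phi(x,\nu_E)\,d\Hn .
\end{equation}
Thus the bulk density is $F$ outside $E$ and $H:=F+G$ inside $E$. We only ask
that $\Phi:\Om\times\mathbb S^{n-1}\to\R$ be a Borel function with
\begin{equation}\label{Phi}
\Lambda^{-1}\le\Phi\le\Lambda
\end{equation}
for some $\Lambda\ge1$. Write $\jb\xi:=(1+|\xi|^2)^{1/2}$. For $p>1$, we denote
by $\mathcal Q_p$ the class of all $f\in C^2(\Mat)$ such that
\begin{equation}\label{Q1}\tag{Q1}
0\le f(\xi)\le L\jb\xi^p,
\end{equation}
and such that for every $M>0$ there is $\ell_M>0$ with
\begin{equation}\label{Q2}\tag{Q2}
\int_{\R^n}\big(f(A+D\varphi)-f(A)\big)\,dx
\ge\ell_M\int_{\R^n}(\jb A+|D\varphi|)^{p-2}|D\varphi|^2\,dx
\end{equation}
whenever $|A|\le M$ and $\varphi\in C^\infty_c(\R^n;\R^N)$. We write
$f\in\mathcal Q_p^*$ if in addition
\begin{equation}\label{Q3}\tag{Q3}
\ell_M=\ell\ \text{ does not depend on $M$}
\qquad\text{and}\qquad|D^2f(\xi)|\le L\jb\xi^{p-2}.
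\end{equation}

The regularity theory for \eqref{I} began with scalar convex problems (see
\cite{AB,Lin,KL,CFP}). Quasiconvex densities were treated by Carozza, Fonseca
and Passarelli di Napoli \cite{CFP1} for $p=2$, and by Carozza, Esposito and
Lamberti for $p\ge2$ in \cite{CEL} and for $1<p<2$ in \cite{CEL2}. In these
papers $F$ and $G$ are both nonnegative and strongly quasiconvex, with the same
exponent $p$. The main theorem of \cite{CEL2} gives $u\in C^{1,\beta}$, for some
$\beta>0$, on an open set of full measure. It gives every exponent below
$1/p'=1-1/p$ under the closeness condition $L_2<\ell_1+\ell_2$, where $L_2$ is
the growth constant of $G$ and $\ell_1,\ell_2$ are the quasiconvexity constants
of $F$ and $G$.

For a single phase, partial regularity is due to Evans \cite{Ev} (see also
\cite{AF87,CFM}). Under \eqref{Q3} and for $p\ge2$, the singular set has
dimension less than $n$. This was proved by Kristensen and Mingione \cite{KM}
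for Lipschitz minimizers, and recently by De Filippis, Kristensen, Mingione and
Strong \cite{DKMS} in general. These results cannot be applied to \eqref{I}
phase by phase, because a priori the phases need not have interior points.

When two exponents $p<q$ are present, regularity theorems usually require a
bound on $q/p$. See \cite{GK} for quasiconvex integrals with $(p,q)$-growth,
and \cite{CM,JO} for densities modelled on $|\xi|^p+a(x)|\xi|^q$, where
$a\in C^{0,\alpha}$ and $q/p\le1+\alpha/n$. The relaxation of perimeter
penalized energies with non-standard growth is studied in \cite{BZ}. A scalar
problem with arbitrary exponents, in which the sign of the unknown selects the
phase, is considered in \cite{FT}.

In this paper we show that for \eqref{I} no relation between the two exponents
is needed. Let $F$ have exponent $p$, let $H$ have exponent $q$, and put
$s:=\min\{p,q\}$. A pair $(u,E)$ with $u\in W^{1,s}_\loc(\Om;\R^N)$ is a
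\emph{local minimizer} if, for every open set $O\Subset\Om$, its energy in $O$
is finite and
\[
\mathcal I(u,E;O)\le\mathcal I(v,E';O)
\]
for all $v\in W^{1,s}_\loc(\Om;\R^N)$ and all sets $E'$ of locally finite
perimeter with $\{v\ne u\}\cup(E'\Delta E)\Subset O$.

\begin{Thm}\label{main}
Let $p,q\in(1,\infty)$, $F\in\mathcal Q_p$ and $H=F+G\in\mathcal Q_q$, and let
$\Phi$ satisfy \eqref{Phi}. Assume one of the following two conditions:
\begin{gather}
p=q\quad\text{and}\quad G\ge0;\label{C1}\tag{C1}\\
F(\xi)\ge L^{-1}|\xi|^p-L\quad\text{and}\quad H(\xi)\ge L^{-1}|\xi|^q-L
\quad\text{for all }\xi.\label{C2}\tag{C2}
\end{gather}
Let $(u,E)$ be a local minimizer of $\mathcal I$. Then there is an open set
$\Om_0\subset\Om$ with $|\Om\setminus\Om_0|=0$ such that
\[
P(E,\Om_0)=0\qquad\text{and}\qquad
u\in C^{1,\gamma}_\loc(\Om_0;\R^N)\quad\text{for every }\gamma\in(0,1).
\]
If moreover $F\in\mathcal Q_p^*$ and $H\in\mathcal Q_q^*$, then
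\[
\dim_{\mathcal H}(\Om\setminus\Om_0)\le n-\delta
\qquad\text{for some }\delta=\delta(n,N,p,q,\ell,L,\Lambda)>0.
\]
\end{Thm}

Case \eqref{C1} contains the setting of \cite{CFP1,CEL,CEL2}. There the theorem
removes the closeness condition and the quasiconvexity of $G$, and it gives
every H\"older exponent below $1$. The principal new case is \eqref{C2} with
$p\ne q$, for which we know of no earlier partial regularity result. The
relatively closed set $\Om\setminus\Om_0$ contains $\Om\cap\overline{\partial^*E}$,
so the dimension bound covers the closure of the interface as well as the
singularities of $u$. We make no claim about the smoothness of the interface.

Theorem \ref{main} follows from a one-sided statement: regularity in one phase
needs no smoothness and no convexity of any kind from the other. Let
$f\in\mathcal Q_p$, let $g:\Mat\to[0,\infty]$ be a Borel function, and set
\begin{equation}\label{J}
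\mathcal J(u,S;O):=\int_{O\setminus S}f(Du)\,dx+\int_{O\cap S}g(Du)\,dx
+\int_{O\cap\partial^*S}\Phi(x,\nu_S)\,d\Hn .
\end{equation}
We assume one of the following alternatives, which also fix the exponent $s$.
\begin{itemize}
\item[(A)] $s=p$, and $\min\{f,g\}\ge k-L$ for some $k\in\mathcal Q_p$.
\item[(B)] $1<s<p$, \ $f(\xi)\ge L^{-1}|\xi|^p-L$, \ and \
$L^{-1}|\xi|^s-L\le g(\xi)\le L\jb\xi^s$.
\end{itemize}
Local minimizers of $\mathcal J$ in $W^{1,s}_\loc$ are defined as above. We
denote by $S^{(t)}$ the set of points of $\Om$ at which $S$ has density $t$.

\begin{Thm}\label{onesided}
Let $f\in\mathcal Q_p$, assume \eqref{Phi} and either {\rm(A)} or {\rm(B)}, and
let $(u,S)$ be a local minimizer of $\mathcal J$. Let $\mathcal R$ be the union
of all open balls in $\Om$ which meet $S$ in a null set and on which $u$ is of
class $C^1$. Then $|S^{(0)}\setminus\mathcal R|=0$ and
$u\in C^{1,\gamma}_\loc(\mathcal R;\R^N)$ for every $\gamma\in(0,1)$.

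If $f\in\mathcal Q_p^*$, then
$\dim_{\mathcal H}(S^{(0)}\setminus\mathcal R)\le n-\delta$. Here $\delta>0$
depends only on $n,N,p,s,\ell,L,\Lambda$ and, in case {\rm(A)}, on the constant
in \eqref{Q2} for $k$ at $A=0$.
\end{Thm}

There is no upper bound on $g$ in (A). For instance, if $n=N$ and
$f(\xi)\ge L^{-1}|\xi|^p-L$, the second phase may be rigid: $g=0$ on $SO(n)$
and $g=\infty$ elsewhere.

\begin{Rem}
In \cite{CEL2} strong quasiconvexity is written with the weight
$(1+|D\varphi|^2)^{(p-2)/2}$ and with a constant independent of $A$. For $p<2$
that constant has to be allowed to depend on a bound for $|A|$, since otherwise
the density would grow quadratically along rank-one lines. With this reading
the condition is equivalent to \eqref{Q2}.
\end{Rem}

\begin{Rem}
Although we shall not use it, we note that under \eqref{C2} the direct method
gives minimizers for all $p$ and $q$. Take $\Om$ and the boundary datum
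Lipschitz, and let the one-homogeneous extension of $\Phi$ be lower
semicontinuous, and convex in $\nu$. Minimizing sequences are bounded in
$W^{1,s}\times BV$, and the surface term is lower semicontinuous by
Reshetnyak's theorem. By \cite[Proposition 1.9]{Kr}, $F$ and $H$ are increasing
limits of quasiconvex functions of linear growth. For such functions
equi-integrability lets us replace the sets of the sequence by their limit, and
then the semicontinuity theorem of \cite{AF84} applies.
\end{Rem}

As in \cite{CFP1,CEL,CEL2}, we prove by blow-up the decay of an excess that
contains the perimeter. However, we divide the perimeter by $r^n$ rather than
by $r^{n-1}$. The resulting excess still tends to zero almost everywhere in
$S^{(0)}$, because the perimeter is a singular measure, and its decay forces
the interface to disappear.

The main step is a Caccioppoli inequality (Proposition \ref{cacc}). In case (B)
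we know that $Du\in L^p$ only outside $S$. No Poincar\'e inequality is
available there, and the usual cut-off competitor may have infinite energy. We
overcome this by changing the phase. In the cut-off annulus we assign to the
softer material the region where $u$ is so far from an affine map that the
cut-off would cost more than about $1/r$ per unit volume. At exactly this level
the coarea formula bounds the new interface by the excess.

Several tools are borrowed. The truncation just described is in the spirit of
the Poincar\'e inequality of De Giorgi, Carriero and Leaci \cite{DCL}. We
exploit quasiconvexity through the Lipschitz truncation of Acerbi and Fusco
\cite{AF84,AF87}, as Ambrosio \cite{Amb} did in $SBV$. For the dimension bound,
the principle that a Caccioppoli inequality and summability over scales improve
to a power decay is that of \cite{DKMS}. In place of Dorronsoro's theorem, used
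there, we use a telescoping identity which also accounts for the second phase
and works for all $p>1$.

\section{Preliminaries}

We write $B_r(x)$ for open balls, $B_r:=B_r(0)$, $B:=B_1$, and
$Q_r(x):=x+[-r,r)^n$. For an integer $m\ge2$, let $\mathcal N_m\subset(-1,1)^n$
be the set of $m^n$ points such that the cubes $Q_{1/m}(a)$, $a\in\mathcal N_m$,
partition $Q_1(0)$. The letter $c$ stands for positive constants that may change
from line to line, and $\approx$ means comparability up to such constants. We
often omit $dx$ and $dy$.

We use the following variant of the shifted functions of \cite{DE}:
\[
e_A(t):=(\jb A+t)^{p-2}t^2\qquad(A\in\Mat,\ t\ge0).
\]
For a vector or matrix $\xi$ we put $e_A(\xi):=e_A(|\xi|)$.

\begin{Lem}\label{shift}
The following hold, with constants independent of $A$.
\begin{itemize}
\item[(i)] $e_A$ is increasing and convex, $te_A'(t)\approx e_A(t)$, and
$e_A(\lambda t)\le\lambda^{\max\{p,2\}}e_A(t)$ for $\lambda\ge1$. In particular
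$e_A(t_1+t_2)\le c\,(e_A(t_1)+e_A(t_2))$.
\item[(ii)] $e_A'(t_1)t_2\le\eps e_A(t_1)+c_\eps e_A(t_2)$ for every $\eps>0$.
\item[(iii)] $e_A(t)\le(\jb A+t)^{p-1}t$, and $t^p\le c\,e_A(t)$ if $t\ge\jb A$.
\item[(iv)] $\jb{A+\xi}^p-\jb A^p-p\jb A^{p-2}A\cdot\xi\approx e_A(\xi)$.
\end{itemize}
\end{Lem}

\begin{proof}
With $a=\jb A$ we have
\[
\frac{te_A'(t)}{e_A(t)}=2+\frac{(p-2)t}{a+t},\qquad
e_A''(t)=(a+t)^{p-4}\big(p(p-1)t^2+4(p-1)at+2a^2\big),
\]
which gives (i). For (ii), distinguish $t_2\le\eps t_1$ from $t_1<t_2/\eps$ and
use (i). Item (iii) is immediate. Item (iv) follows from Taylor's formula and
the standard estimate
$\int_0^1(1-t)\jb{A+t\xi}^{p-2}\,dt\approx(\jb A+|\xi|)^{p-2}$
(see \cite[Lemma 8.3]{Giu}).
\end{proof}

For $f\in\mathcal Q_p$ set $f_A(\xi):=f(A+\xi)-f(A)-Df(A)\cdot\xi$. Below,
$M\in(0,\infty]$ is a bound for $|A|$. \emph{The value $M=\infty$ is allowed
only if $f\in\mathcal Q_p^*$}, and then $\ell_\infty:=\ell$. If $M=\infty$,
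constants depend only on the quantities listed at the end of Theorem
\ref{onesided}. If $M<\infty$, they may also depend on $M$ and $f$.

\begin{Lem}\label{growth}
Let $f\in\mathcal Q_p$ and $|A|\le M$. For all $\xi\in\Mat$, $\eps>0$ and
$z\in W^{1,p}_0(B;\R^N)$,
\begin{gather}
|Df(\xi)|\le c\jb\xi^{p-1},\qquad
f_A(\xi)\ge f(A+\xi)-\eps|\xi|^p-c_\eps\jb A^p,\label{g1}\\
|Df_A(\xi)|\le c\,e_A'(|\xi|),\qquad|f_A(\xi)|\le c\,e_A(\xi),\label{g2}\\
\int_Bf_A(Dz)\ge\ell_M\int_Be_A(Dz).\label{g3}
\end{gather}
\end{Lem}

\begin{proof}
The gradient bound holds for separately convex functions satisfying \eqref{Q1}
(see \cite[Lemma 5.2]{Giu}), and Young's inequality gives the rest of
\eqref{g1}. If $|\xi|\le\jb A/2$, then $\jb{A+t\xi}\approx\jb A$ for
$t\in[0,1]$. Hence $|Df_A(\xi)|\le c\jb A^{p-2}|\xi|$, by the continuity of
$D^2f$ if $M<\infty$ and by \eqref{Q3} if $M=\infty$. If $|\xi|>\jb A/2$, then
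$|Df_A(\xi)|\le c|\xi|^{p-1}$ by \eqref{g1}. This proves the first bound in
\eqref{g2}, and the second follows by integration. Finally, \eqref{g3} follows
from \eqref{Q2} by density, since $\int_BDz=0$.
\end{proof}

Condition \eqref{Q2} implies the strong Legendre--Hadamard condition for
$D^2f(A)$, uniformly for bounded $A$. So the theory of linear systems with
constant coefficients (see \cite[Chapter III]{Gia}) gives the following.

\begin{Prop}\label{linear}
Let $f\in\mathcal Q_p$ and $|A|\le M<\infty$. If $v\in W^{1,2}(B_{1/2};\R^N)$
satisfies $\int D^2f(A)[Dv,D\psi]=0$ for all $\psi\in C_c^\infty(B_{1/2};\R^N)$,
then $v$ is smooth and
\[
\sup_{B_{1/4}}\big(|Dv|+|D^2v|\big)\le c\|Dv\|_{L^2(B_{1/2})}.
\]
\end{Prop}

Let $\mathcal M$ be the Hardy--Littlewood maximal operator. It is of weak type
$(1,1)$ and bounded on $L^p$. We use the Lipschitz truncation of
\cite{AF84,AF87} in the following form.

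\begin{Lem}\label{liptr}
Let $\varphi\in W^{1,1}(\R^n;\R^N)$ vanish outside $B$, and let $K>0$. There is
a Lipschitz map $z$, vanishing outside $B$, such that $|Dz|\le c(n,N)K$ and
$Dz=D\varphi$ a.e.\ in $\{\mathcal M|D\varphi|\le K\}$.
\end{Lem}

\begin{proof}
By Poincar\'e's inequality on dyadic balls, $\varphi$ is $cK$-Lipschitz on the
set of its Lebesgue points $y\in B$ with $\mathcal M|D\varphi|(y)\le K$. At such
points we also have $|\varphi(y)|\le cK(1-|y|)$, because $\varphi$ vanishes on a
fixed fraction of $B_{2(1-|y|)}(y)$. So $\varphi$ is $cK$-Lipschitz on the union
of this set with $\R^n\setminus B$. Let $z$ be a Lipschitz extension.
\end{proof}

Put $I_1\zeta(y):=\int_B|y-y'|^{1-n}\zeta(y')\,dy'$. For $w\in W^{1,1}(B;\R^N)$
and $s>1$ one has (see \cite[Lemmas 7.16 and 7.12]{GT})
\begin{equation}\label{riesz}
|w|\le c\int_B|w|+c\,I_1|Dw|\quad\text{a.e.\ in }B,\qquad
\|I_1\zeta\|_{L^{sn/(n-1)}(B)}\le c\|\zeta\|_{L^s(B)}.
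\end{equation}

The next lemma is needed only for the dimension bound.

\begin{Lem}\label{ehrling}
Let $Q=Q_1(0)$ and $\eps>0$. There is $m_0=m_0(n,N,\eps)$ such that, for all
$m\ge m_0$ and $w\in W^{1,1}((-1,1)^n;\R^N)$,
\[
\min_{b\in\R^N}\int_Q|w-b|\le\eps\int_Q|Dw|
+m\sum_{a\in\mathcal N_m}\bigg|\int_{Q_{1/m}(a)}Dw\bigg|.
\]
\end{Lem}

\begin{proof}
Otherwise, along a sequence $m\to\infty$, there are maps $w_m$ with
$\int_Q|w_m|=\min_b\int_Q|w_m-b|=1$ and $\int_Q|Dw_m|\le1/\eps$, for which the
sum is at most $1/m$. If $\chi$ is Lipschitz, freezing it on each small cube
gives $|\int_Q\chi Dw_m|\le c(\chi,\eps)/m$. Hence a subsequence of $w_m$
converges in $L^1(Q)$ to a constant. This contradicts the normalization.
\end{proof}

\subsection{Sets of finite perimeter}

We refer to \cite{AFP,Mag} for the facts below, and we always take Borel
representatives of sets. The perimeter $P(S,\cdot)=|D\one_S|$ is the restriction
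of $\Hn$ to the reduced boundary $\partial^*S$. It is therefore singular with
respect to Lebesgue measure, and by \eqref{Phi} it is comparable to the surface
energy. It is subadditive with respect to unions of sets. By Federer's theorem,
$\Om\setminus(S^{(0)}\cup S^{(1)})$ has locally finite $\Hn$ measure in $\Om$.

If $O$ is a ball or a cube and $|S\cap O|\le\frac12|O|$, the relative
isoperimetric inequality gives
\begin{equation}\label{iso}
|S\cap O|\le c\,P(S,O)^{\frac n{n-1}},\qquad
|S\cap O|\le c\,|O|^{\frac1n}P(S,O).
\end{equation}
If $S$ and $T$ have finite perimeter in $B$, then for all $0<\rho<\sigma<1$
outside a null set of radii, with $\Ann:=B_\sigma\setminus\overline B_\rho$,
\begin{equation}\label{cut}
P(S\setminus B_\sigma,\overline B_\sigma)=\Hn(S\cap\partial B_\sigma),\qquad
P(T\cap\Ann,B)=P(T,\Ann)+\Hn(T\cap\partial\Ann).
\end{equation}
For $\psi\in BV(B)$ we have the coarea formula
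$|D\psi|(B)=\int_\R P(\{\psi>t\},B)\,dt$. If $|\psi|\le t_0$ on at least half of
$B$, we also have the Sobolev--Poincar\'e inequality
\begin{equation}\label{sobBV}
\|\psi\|_{L^{n/(n-1)}(B)}\le c\,|D\psi|(B)+c\,t_0.
\end{equation}

\section{Decay Estimates}

Throughout this section $(u,S)$ is as in Theorem \ref{onesided}. We set
\[
X:=\one_{\Om\setminus S}Du,\qquad
\mu:=\jb{Du}^s\one_S\,dx+P(S,\cdot),\qquad
\kappa:=\frac{s'}{p'}\ge1,
\]
so that $p\kappa=(p-1)s'$. In both cases (A) and (B) we have
$X\in L^p_\loc(\Om)$, and $\mu$ is a Radon measure. For $B_r(x)\Subset\Om$ and
$A\in\Mat$ we define the excess
\begin{equation}\label{excess}
U(x,r,A):=\frac1{r^n}\bigg[\int_{B_r(x)}e_A(X-A)\,dy+\mu(B_r(x))\bigg]
\end{equation}
and the distance from the affine maps with gradient $A$,
\[
\beta(x,r,A):=\min_{b\in\R^N}\frac1{r^{n+1}}\int_{B_r(x)}|u(y)-b-A(y-x)|\,dy.
\]
We shall use the rescaling
\begin{equation}\label{resc}
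w(y):=\frac{u(x+ry)-b}r-Ay,\qquad S_*:=B\cap\frac{S-x}r.
\end{equation}
For $0<\rho\le1$ it gives
\begin{equation}\label{Uresc}
\rho^nU(x,\rho r,A)=\int_{B_\rho\setminus S_*}e_A(Dw)
+\int_{B_\rho\cap S_*}\big(e_A(A)+\jb{A+Dw}^s\big)+\frac1rP(S_*,B_\rho).
\end{equation}
Under perturbations compactly supported in $B$, the pair $(w,S_*)$ minimizes
\begin{equation}\label{Jresc}
\int_{B\setminus S_*}f(A+Dw)+\int_{S_*}g(A+Dw)
+\frac1r\int_{B\cap\partial^*S_*}\Phi(x+ry,\nu_{S_*})\,d\Hn .
\end{equation}

\begin{Prop}[Caccioppoli inequality]\label{cacc}
For every $M$ and every $\theta>0$ there are $\eps_1,C_1>0$ with the following
property. If $B_r(x)\Subset\Om$, $|A|\le M$,
\[
|S\cap B_r(x)|\le\tfrac12|B_r|\qquad\text{and}\qquad
r\big(\jb A^p+U(x,r,A)\big)^\kappa\le\eps_1,
\]
then
\begin{equation}\label{eqcacc}
U(x,r/2,A)\le\theta\,U(x,r,A)+C_1\,e_A\big(\beta(x,r,A)\big).
\end{equation}
\end{Prop}

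\begin{proof}
Suppose that for every $h\in\mathbb N$ the statement fails with $\eps_1=1/h$ and
$C_1=h$. The ball, the matrix, the minimizer and the functional may all depend
on $h$, but the constants in the hypotheses and in Lemma \ref{growth} do not.
We omit the index $h$. The symbol $o(\cdot)$ refers to $h\to\infty$, and all
estimates are meant for large $h$.

\medskip
\noindent{\bf Step 1.} {\it Rescaling.}
Put $U:=U(x,r,A)$, $\beta:=\beta(x,r,A)$, $e:=e_A$ and $R:=(\jb A^p+U)^{1/p}$.
Use \eqref{resc} with the optimal $b$, so that $\int_B|w|=\beta$, and write $S$
for $S_*$. Since $U(x,r/2,A)\le2^nU$, the failure of \eqref{eqcacc} gives $U>0$
and
\begin{equation}\label{small}
e(\beta)=o(U),\qquad rU\le rR^p\le rR^{p\kappa}\to0.
\end{equation}
As $U\le R^p\le c\,e(R)$, it follows that $\beta\le R$. By \eqref{Uresc} and
\eqref{iso},
\begin{equation}\label{Ssmall}
P(S,B)\le rU,\qquad|S|\le c(rU)^{\frac n{n-1}}=o(rU).
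\end{equation}

\medskip
\noindent{\bf Step 2.} {\it Enlargement of the second phase.}
We construct a set $T$ with $S\subset T\subset B$ such that
\begin{gather}
P(T,B)\le c\,rU,\qquad|T|=o(rU),\qquad\int_T|Dw|^s\le cU,\label{T1}\\
\int_{B\setminus T}e(w)+\int_T|w|^s=o(U).\label{T2}
\end{gather}
Consider
\[
\psi:=\min\{e(w),2/r\}\,\one_{B\setminus S}.
\]
The first factor is a bounded $W^{1,1}$ function, so $\psi\in BV(B)$. By Lemma
\ref{shift}(ii) and \eqref{Ssmall},
\[
|D\psi|(B)\le\int_{\{e(w)<2/r\}\setminus S}e'(|w|)|Dw|+\frac2rP(S,B)
\le\eps\int_B\psi+c_\eps U .
\]
For each fixed $\lambda>0$, Chebyshev's inequality and \eqref{small} show that
$\psi\le e(\lambda\beta)=o(U)$ outside a set of measure at most $1/\lambda$.
Thus $\psi/U\to0$ in measure. In particular \eqref{sobBV} applies with $t_0=U$,
and a small choice of $\eps$ gives
\[
\|\psi\|_{L^{n/(n-1)}(B)}+|D\psi|(B)\le cU.
\]
So $\psi/U$ is also equi-integrable, and hence $\int_B\psi=o(U)$.

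By the coarea formula there is $t\in(1/r,2/r)$ with $P(\{\psi>t\},B)\le c\,rU$.
Moreover $|\{\psi>t\}|\le r\int_B\psi=o(rU)$. We define
\[
T:=S\cup\{\psi>t\}.
\]
The first two estimates in \eqref{T1} follow from \eqref{Ssmall}. Together with
\eqref{small} they give
\begin{equation}\label{T3}
R^p|T|\le R^{p\kappa}|T|=o(U),\qquad|T|\to0.
\end{equation}
We have $|Dw|^s\le c(\jb{A+Dw}^s+R^p)$ on $S$ and $|Dw|^s\le c(e(Dw)+R^p)$ on
$T\setminus S$. This proves the last estimate in \eqref{T1}.

On $B\setminus T$ we have $\psi<2/r$, so $e(w)=\psi$ there and
$\int_{B\setminus T}e(w)=o(U)$. Finally let $\zeta:=(|Dw|-R)_+$. Then
$\zeta\le|A+Dw|$, and $\zeta^s\le c\,e(Dw)$ by Lemma \ref{shift}(iii). Using the
first bound on $S$ and the second on $B\setminus S$, we get
$\int_B\zeta^s\le cU$. By \eqref{riesz} we have $|w|\le cR+cI_1\zeta$, and
H\"older's inequality yields
\[
\int_T|w|^s\le cR^s|T|+c|T|^{1/n}U=o(U).
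\]
This proves \eqref{T2}.

\medskip
\noindent{\bf Step 3.} {\it The comparison.}
Fix an integer $J\ge1$. From now on $\Err$ denotes any nonnegative quantity
such that
\[
\Err\le\frac cJ\,U+o(U).
\]
Here $c$ is independent of $J$ and $h$, while the term $o(U)$ may depend on $J$.

Divide $B\setminus\overline B_{1/2}$ into $J$ concentric annuli of equal width.
By \eqref{T1}, one of them has mass at most $cU/J$ for the measure
\[
e(Dw)\one_{B\setminus T}\,dy+|Dw|^s\one_T\,dy+r^{-1}P(T,\cdot).
\]
Choose a radius $\rho$ in its inner third and a radius $\sigma$ in its outer
third such that, with $\Ann:=B_\sigma\setminus\overline B_\rho$, the formulas
\eqref{cut} hold and
\[
\Hn(T\cap\partial\Ann)\le cJ|T|=o(rU).
\]
Take $\eta\in C_c^\infty(B_\sigma)$ with $0\le\eta\le1$, $\eta=1$ on $B_\rho$
and $|D\eta|\le cJ$. Put
\[
\varphi:=\eta w,\qquad\widetilde w:=(1-\eta)w.
\]
Each of $|Dw|$, $|D\varphi|$ and $|D\widetilde w|$ is at most $d:=|Dw|+cJ|w|$.
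By \eqref{T2}, \eqref{T3} and the choice of $\Ann$,
\begin{equation}\label{annulus}
\int_{\Ann\setminus T}e(d)+\int_{\Ann\cap T}d^s+R^p|T|
+\frac1r\big[P(T,\Ann)+\Hn(T\cap\partial\Ann)\big]\le\Err .
\end{equation}
Similarly, \eqref{T1}--\eqref{T3} give
\begin{equation}\label{Dphi}
\int_{B\setminus T}e(D\varphi)\le cU+o(U),\qquad
R^{p-1}\int_T|D\varphi|\le\big(R^{p\kappa}|T|\big)^{\frac1{s'}}
\Big(\int_Td^s\Big)^{\frac1s}=o(U).
\end{equation}

We compare $(w,S)$ in \eqref{Jresc} with $(\widetilde w,\widetilde S)$, where
\[
\widetilde S:=S\setminus B_\sigma\ \text{ in case (A)},\qquad
\widetilde S:=(S\setminus B_\sigma)\cup(T\cap\Ann)\ \text{ in case (B)}.
\]
The two pairs agree outside $\overline B_\sigma$. By \eqref{cut} and
\eqref{annulus}, the surface term of the competitor on $\overline B_\sigma$ is
at most $\Err$. On $T\cap B_\rho$ its bulk density is $f(A)\le LR^p$. On
$T\cap\Ann$ its bulk density is at most $c(R^p+d^s)$: in case (A) because $s=p$,
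and in case (B) because this region now carries the density $g$. So its bulk
energy on $T\cap B_\sigma$ is at most $\Err$. On $B_\sigma\setminus T$ both
pairs have the density $f$.

Let $W:=\one_{B\setminus S}f(A+Dw)+\one_Sg(A+Dw)\ge0$. Minimality gives
\[
\int_{B_\sigma\setminus T}\big[f(A+Dw)-f(A+D\widetilde w)\big]
+\int_{T\cap B_\rho}W+\frac1{\Lambda r}P(S,B_\rho)\le\Err .
\]
The first integrand equals
\[
f_A(D\varphi)+\big[f_A(Dw)-f_A(D\widetilde w)-f_A(D\varphi)\big]
+Df(A)\cdot D\varphi .
\]
The bracket vanishes on $B_\rho$, and its modulus is at most $c\,e(d)$ on
$\Ann\setminus T$. Since $\int_{B_\sigma}D\varphi=0$, the last term integrates
to $-\int_TDf(A)\cdot D\varphi$, which is $o(U)$ by \eqref{g1} and
\eqref{Dphi}. Therefore
\begin{equation}\label{upper}
\int_{B\setminus T}f_A(D\varphi)+\int_{T\cap B_\rho}W
+\frac1{\Lambda r}P(S,B_\rho)\le\Err .
\end{equation}

\medskip
\noindent{\bf Step 4.} {\it Use of quasiconvexity.}
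The map $\varphi$ need not belong to $W^{1,p}$, so we truncate it. Extend it by
zero and put
\[
d_1:=|D\varphi|\one_{\{|D\varphi|>R\}\setminus T},\qquad d_2:=|D\varphi|\one_T.
\]
Then $\mathcal M|D\varphi|\le R+\mathcal Md_1+\mathcal Md_2$. By Lemma
\ref{shift}(iii) and \eqref{Dphi},
\[
\sum_{j=1}^J(2^jR)^p\,|\{\mathcal Md_1>2^jR\}|
\le c\int_{\R^n}(\mathcal Md_1)^p\le c\int_Bd_1^p\le cU+o(U).
\]
Hence there is $K=2^jR$, $1\le j\le J$, with $K^p|\{\mathcal Md_1>K\}|\le\Err$.
By the weak type estimate and \eqref{Dphi},
$K^p|\{\mathcal Md_2>K\}|\le cK^{p-1}\int d_2=o(U)$. Recalling \eqref{T3}, we
obtain
\begin{equation}\label{Z}
K^p|Z|\le\Err,\qquad\text{where }
Z:=T\cup\big(B\cap\{\mathcal M|D\varphi|>3K\}\big).
\end{equation}
Let $z$ be given by Lemma \ref{liptr} at level $3K$. Then $Dz=D\varphi$ a.e.\ in
$B\setminus Z$, and $|f_A(Dz)|\le cK^p$. So \eqref{g3} and \eqref{Z} imply
\begin{equation}\label{good}
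\int_{B\setminus Z}f_A(D\varphi)\ge\ell_M\int_{B\setminus Z}e(D\varphi)-\Err .
\end{equation}

We claim that the rest of the bulk energy in \eqref{upper} satisfies
\begin{equation}\label{bad}
I:=\int_{Z\setminus T}f_A(D\varphi)+\int_{T\cap B_\rho}W
\ge\frac1c\bigg[\int_{(B_\rho\cap Z)\setminus S}|Dw|^p
+\int_{B_\rho\cap S}|Dw|^s\bigg]-\Err .
\end{equation}
Recall that $D\varphi=Dw$ on $B_\rho$ and that $S\subset T\subset Z$.

In case (B), the lower bounds on $f$ and $g$, together with \eqref{g1}, give
$f_A(\xi)\ge c^{-1}|\xi|^p-cR^p$. They also give $W\ge c^{-1}|Dw|^p-cR^p$ outside
$S$ and $W\ge c^{-1}|Dw|^s-cR^p$ on $S$. Then \eqref{bad} follows from \eqref{Z}.

In case (A), $\varphi-z\in W^{1,p}_0(B;\R^N)$ and its gradient vanishes a.e.\
outside $Z$. Condition \eqref{Q2} for $k$ at the zero matrix gives
\[
\int_Z|D\varphi-Dz|^p\le c\int_Zk(D\varphi-Dz)+c|Z|.
\]
Since $|A|+|Dz|\le cK$, the gradient bound \eqref{g1} for $k$ shows that
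$k(D\varphi-Dz)\le k(A+D\varphi)+\eps|D\varphi|^p+c_\eps K^p$. Taking $\eps$
small and using \eqref{Z}, we find
\begin{equation}\label{korn}
\int_Z|D\varphi|^p\le c\int_Zk(A+D\varphi)+\Err .
\end{equation}
On $Z\setminus T$ we have
$f_A(D\varphi)\ge k(A+D\varphi)-\eps|D\varphi|^p-c_\eps R^p$. On $T\cap B_\rho$
we have $W\ge k(A+D\varphi)-L$. Also
$\int_{T\setminus B_\rho}k(A+D\varphi)\le\Err$, by \eqref{Q1} and
\eqref{annulus}. Hence
\[
I\ge\int_Zk(A+D\varphi)-\eps\int_Z|D\varphi|^p-c_\eps\Err .
\]
For a small fixed $\eps$, this and \eqref{korn} give \eqref{bad}.

\medskip
\noindent{\bf Step 5.} {\it Conclusion.}
Inserting \eqref{good} and \eqref{bad} in \eqref{upper}, we get
\[
\int_{B_\rho\setminus Z}e(Dw)+\int_{(B_\rho\cap Z)\setminus S}|Dw|^p
+\int_{B_\rho\cap S}|Dw|^s+\frac1rP(S,B_\rho)\le\Err .
\]
Now $e(t)\le c(R^p+t^p)$, $R^p|Z|\le\Err$ and $\rho>1/2$. By \eqref{Uresc},
\[
\theta U<U(x,r/2,A)\le\frac cJ\,U+o(U).
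\]
Dividing by $U$ and letting $h\to\infty$ gives $\theta\le c/J$. This is false
for large $J$.
\end{proof}

The next proposition is the decay estimate at points where the excess is small.

\begin{Prop}\label{decay}
For every $M<\infty$ there is $C_*>0$ with the following property. For every
$\tau=2^{-j}$, $j\in\mathbb N$, there is $\eps_0>0$ such that, if
$B_r(x)\Subset\Om$, $|A|\le M$ and $r+U(x,r,A)\le\eps_0$, then some $A'\in\Mat$
satisfies
\begin{equation}\label{eqdecay}
|A'-A|^2\le C_*U(x,r,A),\qquad U(x,\tau r,A')\le C_*\tau^2U(x,r,A).
\end{equation}
\end{Prop}

\begin{proof}
If $U(x,r,A)=0$ we take $A'=A$. Suppose that, for some $\tau$ and for a constant
$C_*$ to be fixed in Step 4, the conclusion fails along a sequence
$(x_h,r_h,A_h)$ with $|A_h|\le M$, $r_h\to0$ and
$0<\lambda_h^2:=U(x_h,r_h,A_h)\to0$. We pass to subsequences without relabelling,
and assume that $A_h\to A$. The constants $c$ do not depend on $\tau$ or $C_*$.

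\medskip
\noindent{\bf Step 1.} {\it Blow-up.}
Define $w_h$ and $S_h$ by \eqref{resc}, with $\int_Bw_h=0$, and put
$v_h:=w_h/\lambda_h$. By \eqref{Uresc} we have $|S_h|\le\lambda_h^2$ and
$P(S_h,B)\le r_h\lambda_h^2$. So \eqref{iso} gives
\begin{equation}\label{Sh}
|S_h|=o(r_h\lambda_h^2).
\end{equation}
For $\eps\in(0,1]$ let $B_h^\eps:=\{y\in B\setminus S_h:|Dw_h(y)|\le\eps\}$.
Again by \eqref{Uresc},
\[
\int_{B_h^\eps}|Dv_h|^2\le c,\qquad
\int_{B\setminus B_h^\eps}|Dv_h|\le c_\eps\lambda_h,\qquad
|B\setminus B_h^\eps|\le c_\eps\lambda_h^2 .
\]
Hence there is $v\in W^{1,2}(B;\R^N)$ with $\int_B|Dv|^2\le c$ such that
\begin{equation}\label{conv}
v_h\to v\ \text{ in }L^1(B),\qquad
\one_{B_h^\eps}Dv_h\rightharpoonup Dv\ \text{ in }L^2(B)
\ \text{ for every }\eps\in(0,1].
\end{equation}

For $B_\rho(y)\subset B$ and $\Xi\in\Mat$ set
\[
\mathcal U(y,\rho,\Xi):=\limsup_{h\to\infty}
\lambda_h^{-2}\,U(x_h+r_hy,\,r_h\rho,\,A_h+\lambda_h\Xi).
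\]
The functions $e_{A'}$ with $|A'|\le M+1$ are mutually comparable, so
$\mathcal U(y,\rho,\Xi)\le c(\rho^{-n}+|\Xi|^2)$. For large $h$, Proposition
\ref{cacc} applies to these balls and matrices, with the bound $M+1$ and
$\theta=1/8$. By \eqref{conv} and Poincar\'e's inequality for $v$, it gives
\begin{equation}\label{limcacc}
\mathcal U(y,\rho/2,\Xi)\le\frac18\,\mathcal U(y,\rho,\Xi)
+c\fint_{B_\rho(y)}|Dv-\Xi|^2 .
\end{equation}

\medskip
\noindent{\bf Step 2.} {\it The second phase disappears in the limit.}
We claim that
\begin{equation}\label{vanish}
\int_{S_h\cap B_{3/4}}\jb{A_h+Dw_h}^s=o(\lambda_h^2).
\end{equation}
Consider the measures on $B$
\begin{align*}
\pi_h&:=\lambda_h^{-2}\jb{A_h+Dw_h}^s\one_{S_h}\,dy,\\
\mathfrak m_h&:=\pi_h+\lambda_h^{-2}\Big[\big(e_{A_h}(Dw_h)\one_{B\setminus S_h}
+e_{A_h}(A_h)\one_{S_h}\big)\,dy+r_h^{-1}P(S_h,\cdot)\Big].
\end{align*}
Since $\mathfrak m_h(B)=1$, we may assume that they converge weakly$^*$ to
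measures $\pi\le\mathfrak m$. For $B_\rho(y)\Subset B$, inequality
\eqref{limcacc} with $\Xi=0$ yields
\[
\frac{\mathfrak m(B_{\rho/2}(y))}{(\rho/2)^n}
\le\frac18\,\frac{\mathfrak m(\overline B_\rho(y))}{\rho^n}
+c\fint_{B_\rho(y)}|Dv|^2 .
\]
Multiply by a nonnegative function in $C_c(B)$, integrate in $y$, and let
$\rho\to0$. This gives $\mathfrak m\le\frac18\mathfrak m+c|Dv|^2dy$, so $\pi$ is
absolutely continuous.

Let $y$ be an $L^2$-Lebesgue point of $Dv$. Iterating \eqref{limcacc} with
$\Xi=Dv(y)$ shows that $\mathcal U(y,2^{-i},\Xi)\to0$ as $i\to\infty$. Since
$\pi(B_\rho(y))\le\rho^n\,\mathcal U(y,\rho,\Xi)$, the density of $\pi$ vanishes
almost everywhere. Thus $\pi=0$, which proves \eqref{vanish}.

\medskip
\noindent{\bf Step 3.} {\it The limit system.}
Let $\psi\in C_c^\infty(B_{1/2};\R^N)$. Choose $\sigma_h\in(1/2,3/4)$ such that
the first formula in \eqref{cut} holds for $S_h$ and
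$\Hn(S_h\cap\partial B_{\sigma_h})\le c|S_h|$. We compare $(w_h,S_h)$ with
$(w_h+\lambda_h\psi,S_h\setminus B_{\sigma_h})$ in case (A), and with
$(w_h+\lambda_h\psi,S_h)$ in case (B).

By \eqref{Sh}, the surface term in \eqref{Jresc} increases by at most
$o(\lambda_h^2)$. In both cases the bulk density of the competitor on
$S_h\cap B_{\sigma_h}$ is at most $c\jb{A_h+Dw_h}^s$ for large $h$. Its integral
there is $o(\lambda_h^2)$ by \eqref{vanish}. Furthermore
$\int_{B\setminus S_h}Df(A_h)\cdot D\psi=O(|S_h|)$. Since $g\ge0$, minimality
gives
\[
\int_{B\setminus S_h}\big[f_{A_h}(Dw_h+\lambda_hD\psi)-f_{A_h}(Dw_h)\big]
\ge-o(\lambda_h^2),
\]
that is,
\[
\int_0^1\!\!\int_{B\setminus S_h}
\frac{Df_{A_h}(Dw_h+t\lambda_hD\psi)}{\lambda_h}\cdot D\psi\,dy\,dt\ge-o(1).
\]
Fix $\eps\in(0,1]$ and take $h$ large. On $B\setminus(S_h\cup B_h^\eps)$ the
numerator is bounded by $c_\eps e_{A_h}(Dw_h)$, by \eqref{g2}. So this set
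contributes $O(\lambda_h)$. On $B_h^\eps$ the quotient differs from
$D^2f(A)(Dv_h+tD\psi)$ by at most
\[
\big(|Dv_h|+|D\psi|\big)\sup_{|\xi-A|\le3\eps}|D^2f(\xi)-D^2f(A)|.
\]
Using \eqref{conv}, we let $h\to\infty$ and then $\eps\to0$, and obtain
\[
\int_BD^2f(A)\big[Dv+\tfrac12D\psi,D\psi\big]\ge0 .
\]
Replacing $\psi$ by $t\psi$ and letting $t\to0^\pm$ shows that $v$ solves the
system of Proposition \ref{linear}.

\medskip
\noindent{\bf Step 4.} {\it Conclusion.}
Let $\Xi:=Dv(0)$. By Proposition \ref{linear} and the bound
$\int_B|Dv|^2\le c$, we have $|\Xi|\le c$ and
$\fint_{B_\rho}|Dv-\Xi|^2\le c\rho^2$ for all $\rho\le1$. By \eqref{limcacc},
the numbers $a_i:=4^i\,\mathcal U(0,2^{-i},\Xi)$ satisfy $a_0\le c$ and
$a_{i+1}\le\frac12a_i+c$, so they are bounded. Hence
\[
|\Xi|^2\le c_*,\qquad\mathcal U(0,\tau,\Xi)\le c_*\tau^2,
\]
with $c_*$ independent of $\tau$, of $C_*$ and of the sequence. If
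$C_*:=c_*+1$, then $A'=A_h+\lambda_h\Xi$ satisfies \eqref{eqdecay} for large
$h$. This is a contradiction.
\end{proof}

For the dimension bound we need an estimate that does not require a small
excess. Put $\overline\mu:=\jb X^p\,dx+\mu$. For a cube $Q=Q_r(x)\Subset\Om$ let
\[
A_Q:=\fint_QX,\qquad\Gamma(x,r):=\frac{\overline\mu(Q)}{|Q|}-\jb{A_Q}^p.
\]
Averaging Lemma \ref{shift}(iv) with $\xi=X-A$, and using it once more with
$\xi=A_Q-A$, we get for every $A\in\Mat$
\begin{equation}\label{Gamma}
\Gamma(x,r)+e_A(A_Q-A)\approx\fint_Qe_A(X-A)+\frac{\mu(Q)}{|Q|}.
\end{equation}
Here $\Gamma(x,r)\ge\mu(Q)/|Q|$ by Jensen's inequality.

Given $m\ge2$, the cubes $Q^a:=Q_{r/m}(x+ra)$, $a\in\mathcal N_m$, partition $Q$.
Define
\begin{equation}\label{Delta}
\Delta(x,r):=\Gamma(x,r)-\frac1{m^n}\sum_{a\in\mathcal N_m}\Gamma(x+ra,r/m).
\end{equation}
The measure $\overline\mu$ cancels in this difference. So Lemma \ref{shift}(iv)
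gives
\begin{equation}\label{Delta2}
\Delta(x,r)=\frac1{m^n}\sum_{a\in\mathcal N_m}\jb{A_{Q^a}}^p-\jb{A_Q}^p
\approx\frac1{m^n}\sum_{a\in\mathcal N_m}e_{A_Q}(A_{Q^a}-A_Q).
\end{equation}
Finally let $\mathcal N_m':=\{a\in\mathcal N_m:Q_{1/m}(a)\subset B_{1/2}\}$. For
$m\ge m(n)$ we have $\#\mathcal N_m'\ge m^n/c(n)$.

\begin{Prop}\label{avdecay}
Let $f\in\mathcal Q_p^*$. There are an integer $m\ge\max\{2,m(n)\}$ and
constants $\eps_2,C_2>0$ with the following property. If $Q=Q_r(x)\Subset\Om$,
\[
|S\cap Q|\le\tfrac12|B_r|\qquad\text{and}\qquad
r\big(\overline\mu(Q)/|Q|\big)^\kappa\le\eps_2,
\]
then
\begin{equation}\label{eqav}
\frac1{\#\mathcal N_m'}\sum_{a\in\mathcal N_m'}\Gamma(x+ra,r/m)
\le\frac12\Gamma(x,r)+C_2\,\Delta(x,r).
\end{equation}
\end{Prop}

\begin{proof}
Write $A:=A_Q$, $\Gamma:=\Gamma(x,r)$, $\beta:=\beta(x,r,A)$ and
$R^p:=\jb A^p+\Gamma=\overline\mu(Q)/|Q|$. By \eqref{Gamma} we have
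$U(x,r,A)\le c\,\Gamma$. Applying \eqref{Gamma} to the cubes $Q^a$ shows that the
left-hand side of \eqref{eqav} is at most $c\,U(x,r/2,A)$, with $c$ independent
of $m\ge m(n)$. Use Proposition \ref{cacc} with $M=\infty$ and a sufficiently
small $\theta$. If $\eps_2$ is small, the left-hand side of \eqref{eqav} is then
at most
\begin{equation}\label{av1}
\tfrac14\Gamma+c_1e_A(\beta),
\end{equation}
with $c_1$ independent of $m$.

Let $\eps\in(0,1)$, $m\ge m_0(n,N,\eps)$ and $t:=\fint_Q\one_S|Du|$. Since
$Du-A=(X-A)+\one_SDu$, Lemma \ref{ehrling} gives
\[
\beta\le c\,\eps\fint_Q|X-A|
+\frac{c_m}{m^n}\sum_{a\in\mathcal N_m}|A_{Q^a}-A|+c_mt .
\]
By Lemma \ref{shift}(i), Jensen's inequality, \eqref{Gamma} and \eqref{Delta2},
\begin{equation}\label{av2}
e_A(\beta)\le c\,\eps\,\Gamma+c_m\Delta(x,r)+c_me_A(t).
\end{equation}
By \eqref{iso} we have $|S\cap Q|\le c\,rP(S,Q)\le c\,r|Q|\Gamma$. H\"older's
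inequality then gives $t\le(c\,r\Gamma)^{1/s'}\Gamma^{1/s}$, and so
\[
R^{p-1}t\le c\,(rR^{p\kappa})^{1/s'}\Gamma\le c\,\eps_2^{1/s'}\Gamma .
\]
As $\Gamma\le R^p$, for $\eps_2\le1$ this implies $t\le cR$. By Lemma
\ref{shift}(iii), $e_A(t)\le cR^{p-1}t\le c\,\eps_2^{1/s'}\Gamma$. Insert this in
\eqref{av2}. Choose first $\eps$, then $m$, and then $\eps_2$, so that
$c_1e_A(\beta)\le\frac14\Gamma+C_2\Delta(x,r)$. In view of \eqref{av1}, this
proves \eqref{eqav}.
\end{proof}

\section{Proof of the Main Theorem}

We first iterate Proposition \ref{decay}.

\begin{Lem}\label{iter}
Let $(u,S)$ be as in Theorem \ref{onesided}. For every $M<\infty$ and
$\gamma\in(0,1)$ there is $\eps_3>0$ such that, if $B_{2r}(x_0)\Subset\Om$,
$|A|\le M$ and $r+U(x_0,2r,A)\le\eps_3$, then
\[
|S\cap B_r(x_0)|=0\qquad\text{and}\qquad
u\in C^{1,\gamma}_\loc(B_r(x_0);\R^N).
\]
\end{Lem}

\begin{proof}
Let $C_*$ be the constant of Proposition \ref{decay} for $M+1$. Choose
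$\tau=2^{-j}<1$ with $C_*\tau^2\le\tau^{2\gamma}$, and let $\eps_0$ correspond to
$\tau$. Take $\eps_3$ so small that
\[
2^n\eps_3\le\eps_0,\qquad(2^nC_*\eps_3)^{1/2}\le1-\tau^\gamma .
\]
Let $x\in B_r(x_0)$. Then $r+U(x,r,A)\le2^n\eps_3$. By induction we find
matrices $A_0=A,A_1,A_2,\dots$ with
\[
U(x,\tau^ir,A_i)\le\tau^{2\gamma i}U(x,r,A),\qquad
|A_{i+1}-A_i|\le(1-\tau^\gamma)\tau^{\gamma i}.
\]
Indeed, the second estimate keeps $|A_i|\le M+1$, so Proposition \ref{decay}
applies at each step.

It follows that $\mu(B_\rho(x))\le C\rho^{n+2\gamma}$ for all $x\in B_r(x_0)$ and
$\rho\le r$, with $C$ independent of $x$ and $\rho$. Cover $B_r(x_0)$ by
$c(r/\rho)^n$ such balls and let $\rho\to0$. We get $\mu(B_r(x_0))=0$. Hence
$|S\cap B_r(x_0)|=0$ and $X=Du$ a.e.\ in $B_r(x_0)$.

By Jensen's inequality for $e_{A_i}$, the decay of $U$ also gives
$\fint_{B_{\tau^ir}(x)}|X-A_i|\le C\tau^{\gamma i}$. Campanato's criterion (see
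\cite[Theorem 2.9]{Giu}) yields $X\in C^{0,\gamma}_\loc(B_r(x_0))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{onesided}]
{\bf Step 1.} {\it Partial regularity.}
If $x\in\mathcal R$, then $U(x,r,Du(x))\to0$ as $r\to0$. So Lemma \ref{iter}
gives $u\in C^{1,\gamma}_\loc(\mathcal R;\R^N)$ for every $\gamma<1$.

The absolutely continuous part of $\mu$ vanishes outside $S$. Hence, for a.e.\
$x\in S^{(0)}$,
\[
r^{-n}\mu(B_r(x))\to0\qquad\text{and}\qquad\fint_{B_r(x)}|X-X(x)|^p\to0 .
\]
At such a point $U(x,r,X(x))\to0$ by Lemma \ref{shift}(iii), and so
$x\in\mathcal R$ by Lemma \ref{iter}. Thus $|S^{(0)}\setminus\mathcal R|=0$.

\medskip
\noindent{\bf Step 2.} {\it Decay of the integrated excess.}
From now on $f\in\mathcal Q_p^*$. Put $\alpha:=1/(2\kappa)$. The set of points
with $\limsup_{r\to0}r^{\alpha-n}\overline\mu(B_r(x))\ge1$ has locally finite
$\mathcal H^{n-\alpha}$ measure (see \cite[Theorem 2.56]{AFP}). Every other
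point of $S^{(0)}$ belongs, for some $r_0\in\{1,\frac12,\frac13,\dots\}$, to the
set $Y$ of all $z\in\Om$ such that $\operatorname{dist}(z,\partial\Om)>2r_0$ and
\[
\overline\mu(B_r(z))\le r^{n-\alpha},\qquad
|S\cap B_r(z)|\le\tfrac12(3\sqrt n)^{-n}|B_r|
\qquad\text{for all }r\le r_0 .
\]
It is therefore enough to fix $r_0$ and estimate the dimension of
$Y\setminus\mathcal R$.

Let $m$ and $C_2$ be as in Proposition \ref{avdecay}, and put
\[
r_i:=m^{-i}r_0,\qquad Y_i:=Y+(-2r_i,2r_i)^n,\qquad
\omega_i:=\int_{Y_i}\Gamma(x,r_i)\,dx .
\]
We only consider large $i$. Then $Y_i$ is open and $\omega_i$ is finite. If
$x\in Y_i$, the cube $Q=Q_{r_i}(x)$ lies in $B_{3\sqrt n\,r_i}(z)$ for some
$z\in Y$. Consequently
\[
|S\cap Q|\le\tfrac12|B_{r_i}|,\qquad
r_i\big(\overline\mu(Q)/|Q|\big)^\kappa\le c\,r_i^{1/2}.
\]
So \eqref{eqav} holds with $r=r_i$ at every $x\in Y_i$, once $i$ is large.

Since $m\ge2$, we have $Y_{i+1}\subset Y_i+r_ia$ for every $a\in\mathcal N_m$.
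As $\Gamma\ge0$, this gives
\[
\int_{Y_i}\Gamma(x+r_ia,r_{i+1})\,dx\ge\omega_{i+1}.
\]
Integrating \eqref{Delta} over $Y_i$, we obtain
$\int_{Y_i}\Delta(x,r_i)\,dx\le\omega_i-\omega_{i+1}$. Integrating \eqref{eqav}
then gives
\[
\omega_{i+1}\le\tfrac12\omega_i+C_2(\omega_i-\omega_{i+1}).
\]
Define $\delta_0>0$ by $m^{-2\delta_0}=(C_2+\frac12)/(C_2+1)$. We conclude that
\begin{equation}\label{omega}
\omega_i\le C\,r_i^{2\delta_0}
\end{equation}
for large $i$. Here and below $C$ is independent of $i$.

\medskip
\noindent{\bf Step 3.} {\it The dimension bound.}
Let $z\in Y$ and let $x$ be an interior point of $Q_{r_i/2}(z)$. Then $x\in Y_i$
and $Q_{r_i/2}(z)\subset Q_{r_i}(x)$. Applying \eqref{Gamma} to both cubes with
$A=A_{Q_{r_i}(x)}$ gives $\Gamma(z,r_i/2)\le c\,\Gamma(x,r_i)$. Hence
\[
r_i^n\,\Gamma(z,r_i/2)\le c\int_{Q_{r_i/2}(z)}\Gamma(x,r_i)\,dx .
\]
Let $\Sigma_i:=\{z\in Y:\Gamma(z,r_i/2)>r_i^{\delta_0}\}$. By \eqref{omega}, a
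maximal disjoint family of cubes $Q_{r_i/2}(z)$ with $z\in\Sigma_i$ has at most
$Cr_i^{\delta_0-n}$ members. The corresponding cubes $Q_{2r_i}(z)$ cover
$\Sigma_i$. Since $\sum_ir_i^{\delta_0-n+d}<\infty$ for every $d>n-\delta_0$,
the set $\Sigma:=\bigcap_j\bigcup_{i\ge j}\Sigma_i$ has Hausdorff dimension at
most $n-\delta_0$.

Now let $z\in Y\setminus\Sigma$ and $A_i:=A_{Q_{r_i/2}(z)}$. For large $i$,
\eqref{Gamma} and Jensen's inequality give
\[
U(z,r_i/2,A_i)\le Cr_i^{\delta_0},\qquad
e_{A_i}(A_{i+1}-A_i)\le Cr_i^{\delta_0}.
\]
Since $e_A(t)=\jb A^pe_0(t/\jb A)\ge e_0(t/\jb A)$, the second estimate implies
$|A_{i+1}-A_i|\le Cr_i^{\delta_0/2}\jb{A_i}$. Therefore
$\jb{A_{i+1}}\le(1+Cr_i^{\delta_0/2})\jb{A_i}$, and the sequence $A_i$ is bounded.
By the first estimate and Lemma \ref{iter}, $z\in\mathcal R$. Thus
$Y\setminus\mathcal R\subset\Sigma$, and the theorem holds with
$\delta:=\min\{\alpha,\delta_0\}\le\frac12$.
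\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The pair $(u,E)$ is a local minimizer of \eqref{J} with $(f,g)=(F,H)$. The pair
$(u,\Om\setminus E)$ is a local minimizer of \eqref{J} with $(f,g)=(H,F)$ and
surface tension $\Phi(x,-\nu)$. We check that Theorem \ref{onesided} applies to
both, with $s=\min\{p,q\}$, after enlarging $L$ if necessary.

Under \eqref{C1}, alternative (A) holds for both pairs with $k=F$. Under
\eqref{C2}, alternative (B) holds if the exponent of $f$ is larger than that of
$g$. Otherwise the exponent of $f$ is $s$, and (A) holds with $k$ a small
positive multiple of $\jb\xi^s$. This function belongs to $\mathcal Q_s$ by
Lemma \ref{shift}(iv).

Let $\mathcal R_F$ and $\mathcal R_H$ be the two open sets given by Theorem
\ref{onesided}, and put $\Om_0:=\mathcal R_F\cup\mathcal R_H$. Near each point
of $\Om_0$ the function $\one_E$ is a.e.\ constant, so $P(E,\Om_0)=0$. Moreover
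$u\in C^{1,\gamma}_\loc(\Om_0;\R^N)$ for every $\gamma<1$. Finally,
\[
\Om\setminus\Om_0\subset\big(E^{(0)}\setminus\mathcal R_F\big)
\cup\big(E^{(1)}\setminus\mathcal R_H\big)
\cup\big(\Om\setminus(E^{(0)}\cup E^{(1)})\big).
\]
The last set has dimension at most $n-1$, by Federer's theorem. The first two
are Lebesgue null, and they have dimension at most $n-\delta$ when
$F\in\mathcal Q_p^*$ and $H\in\mathcal Q_q^*$.
\end{proof}

\end{document}
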